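# Sharp Limits of the Iterative Reweighted Approach to the Non-convex Quasi-norm Ball Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close iterative reweighted methods can come to the true projection onto the $\ell_p$ quasi-norm ball in $\mathbb R^n$, for fixed $0<p<1$. We consider all methods that start at the origin and project onto inscribed weighted $\ell_1$ balls, with weights given by a nonincreasing function of the current components. This covers every concave surrogate applied identically to all components, under every perturbation schedule. We construct signals on which all iterates of these methods have objective value $\Omega(n^{\min\{1,(1-p)/p\}})$ times the optimum. With suitable parameters, the algorithm of An et al. (arXiv:2412.19541) matches this order in the limit on every signal, so a better surrogate can gain only a constant factor. The obstruction also affects sparse recovery. For Gaussian $m\times n$ matrices with $m/\log n\to\infty$ and $n\ge2m^{\max\{1,p/(2-2p)\}}$, unit-step projected gradient descent from the origin, using such projections, recovers all sparse signals only up to sparsity $\Theta(\sqrt{m/\log n})$. Exact projections are known to reach the order $m/\log(en/m)$.

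## 1 Introduction

Constraints on the $\ell_p$ quasi-norm with $0<p<1$ are a standard way to promote sparsity. Projected gradient descent (PGD) handles them by repeatedly solving

$$\min_{x\in\mathbb R^n}\ \tfrac12\|x-y\|_2^2\qquad\text{s.t. }\|x\|_p^p\le\gamma,\tag{1}$$

where $\gamma>0$ and $\|y\|_p^p>\gamma$. Bahmani and Raj [3] proved that PGD recovers sparse signals under a restricted isometry condition. Their analysis assumes that (1) is solved globally, so the quality of the computed projection matters as well as its cost.

Approaches to (1) include branching with root finding [4] and bisection on the Lagrangian dual [5]. Yang et al. [2] introduced the iteratively reweighted $\ell_1$ ball projection algorithm (IRBP). It replaces $t^p$ by $(t+\epsilon)^p$, linearizes, and projects onto the resulting weighted $\ell_1$ ball. They proved stationarity of cluster points and a rate for the optimality residuals. An et al. [1] substituted a tighter, localized surrogate due to Lu [6], and reported shorter running times for the resulting algorithm (ERBP). They also used it inside PGD with Gaussian measurements.

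Neither analysis compares the computed point with the true projection. In this paper we ask how good that point is, and how much further tightening of the surrogate could improve it. We obtain three results, with constants depending on $p$.

- For methods that start at the origin and use inscribed weighted $\ell_1$ balls with monotone weights, the objective value can stay $\Omega(n^{\min\{1,(1-p)/p\}})$ times the optimum forever (Theorem 1). This holds even if the weights are chosen with knowledge of the optimal solution.
- With suitable parameters, ERBP attains this order in the limit, and so does the same algorithm with the surrogate $(t+\epsilon)^p$ (Theorem 2). The best ratio is therefore $\Theta(n)$ for $p\le1/2$ and $\Theta(n^{(1-p)/p})$ for $p\ge1/2$.
- With these projections, PGD has a spurious fixed point at sparsity $O(\sqrt m)$ for every sufficiently wide restricted isometry with $m$ rows (Theorem 3). For Gaussian matrices in the regime stated in the abstract, with unit steps from the origin, the threshold for uniform recovery has order $\sqrt{m/\log n}$ (Theorem 4).

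We know of no earlier upper or lower bound on this approximation ratio. Yang et al. [2] remarked that a fast decrease of $\epsilon$ may trap IRBP at local solutions, and the experiments in [7] found better objective values than those of IRBP. Aravkin et al. [8] constructed failures of reweighted least squares for basis pursuit, which a modified algorithm repairs. PGD with near-optimal projections was analyzed in [9]. Limits on uniform recovery of a similar kind are known for greedy methods [10] and for certain verifiable recovery conditions [11]. Our proof of Theorem 3 uses the trace argument of Welch [12], and its construction is motivated by the exact recovery condition of Tropp [13].

We write $[n]=\{1,\dots,n\}$, and $x_S$ for the restriction of $x$ to $S$. For a matrix $A$, the symbols $A_j$ and $A_S$ denote a column and a column submatrix. The $j$th unit vector is $\mathbf e_j$. Positive constants depending only on $p$ are denoted by $c_p$ and $C_p$. We put

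$$\kappa=\frac p{1-p},\qquad\omega=\max\{1,\kappa\},\qquad\beta=\max\{1,\kappa/2\}.$$

Section 2 defines the class of methods and proves the lower bound. Section 3 proves the matching upper bound. Section 4 treats sparse recovery, and Section 5 summarizes.

## 2 Reweighted projection onto the $\ell_p$ quasi-norm ball

By symmetry we take $y\in\mathbb R^n_+$ and work with $\mathbb B=\{x\in\mathbb R^n_+:\|x\|_p^p\le\gamma\}$. Let $D>0$ be the distance from $y$ to $\mathbb B$. The approximation ratio of $x\in\mathbb B$ is

$$\rho(x)=\|x-y\|_2^2/D^2.$$

We often use the following consequence of concavity:

$$p\,u^{p-1}(u-v)\le u^p-v^p\le u^{p-1}(u-v)\qquad(0\le v\le u,\ u>0).\tag{2}$$

**Definition 1.** A *reweighted scheme* starts from $x^0=0$. At iteration $k$ it chooses $w^k\in\mathbb R^n_{++}$ and $\gamma^k>0$ such that

- (R1) $\Omega^k:=\{x\in\mathbb R^n_+:\langle w^k,x\rangle\le\gamma^k\}\subseteq\mathbb B$;
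- (R2) $x_i^k\le x_j^k$ implies $w_i^k\ge w_j^k$.

The next iterate $x^{k+1}$ is the projection of $y$ onto $\Omega^k$.

The choices are otherwise arbitrary. For example, let $\phi$ be a concave majorant of $t^p$ with a finite positive derivative, possibly different at each iteration. Linearizing $\sum_i\phi(x_i)\le\gamma$ at $x^k$ gives (R1) and (R2).

Let $T_t(u)=(1-p)t^p+pt^{p-1}u$ be the tangent of $u^p$ at $t>0$. The localized surrogate of [1, 6] and the global surrogate of [2] are, respectively,

$$\phi_\epsilon(u)=\begin{cases}T_\epsilon(u),&u\le\epsilon,\\u^p,&u>\epsilon,\end{cases}\qquad\text{and}\qquad\phi_\epsilon(u)=(u+\epsilon)^p.$$

We allow either surrogate in the following algorithm. With the first, it is ERBP started at the origin, as in the experiments of [1].

> **Algorithm 1** ([1], following [2]).
>
> **Initialization.** Set $x^0=0$ and $k=0$. Choose $0<\epsilon^0<(\gamma/n)^{1/p}$, $\delta\in(0,1)$, $\tau>1$ and $M>0$.
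>
> **Step 1.** Obtain $\Omega^k$ by linearizing $\sum_i\phi_{\epsilon^k}(x_i)\le\gamma$ at $x^k$. Let $x^{k+1}$ be the projection of $y$ onto $\Omega^k$.
>
> **Step 2.** If
> $$\|x^{k+1}-x^k\|_2\,\big\|p(\epsilon^k)^{p-1}\operatorname{sign}(x^{k+1}-x^k)\big\|_2^\tau\le M,\tag{3}$$
> choose $\epsilon^{k+1}\in(0,\delta\epsilon^k]$. Otherwise set $\epsilon^{k+1}=\epsilon^k$. Increase $k$ and return to Step 1.

The first lemma records the ordering properties shared by all reweighted schemes.

**Lemma 1.** *For every reweighted scheme, the following statements hold.*

*(i) For each $k$ there is $\lambda>0$ with $x^{k+1}=(y-\lambda w^k)_+$, and $\langle w^k,x^{k+1}\rangle=\gamma^k$.*

*(ii) Let $x$ be an iterate or a cluster point, and let $y_i\ge y_j$. Then $x_i\ge x_j$. If also $x_j>0$, then $y_i-x_i\le y_j-x_j$.*

*Proof.* Since $y\notin\Omega^k$, the KKT conditions give (i). For (ii), suppose inductively that $x_i^k\ge x_j^k$. Then $w_i^k\le w_j^k$, so $x_i^{k+1}\ge x_j^{k+1}$. If $x_j^{k+1}>0$, then

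$$y_i-x_i^{k+1}\le\lambda w_i^k\le\lambda w_j^k=y_j-x_j^{k+1}.$$

Both properties pass to cluster points. ∎

A scheme can activate a zero component only by giving it a small weight. By (R2), all other components must then receive small weights too, and the weighted ball must shrink to remain inside $\mathbb B$. The next lemma quantifies this conflict.

**Lemma 2.** *Let $S\subset[n]$ have $s$ elements, and let $0<a\le1/2$. Suppose that $y_i\ge1$ on $S$, that $y_i\le a$ outside $S$, and that $\Delta:=\sum_{i\in S}y_i^p-\gamma>0$. If*

$$(1-p)(n-s)>\gamma\left(\frac{2a\gamma}\Delta\right)^{\omega-1},\tag{4}$$

*then every iterate of every reweighted scheme vanishes outside $S$.*

*Proof.* Suppose that $x_j^k=0<x_j^{k+1}$ for some $j\notin S$. Write $x=x^{k+1}=(y-v)_+$ with $v=\lambda w^k$. By (R2), $v_i\le v_j<a$ for every $i$. Hence $x_i=y_i-v_i\ge1/2$ on $S$. Put

$$R=\langle v,x\rangle,\qquad V=\sum_{i\in S}v_i,\qquad g=\sum_{i\in S}x_i^p.$$

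Then $R\ge V/2$, $V\le sa$ and $s/2\le g\le\gamma$. By (2), $g\ge\gamma+\Delta-V$, so

$$0\le\gamma-g\le V-\Delta.\tag{5}$$

By Lemma 1(i), $\Omega^k=\{z\ge0:\langle v,z\rangle\le R\}$. This set contains the point with components $z_i=Rv_i^{-\kappa-1}/\sum_lv_l^{-\kappa}$. Since $(\kappa+1)p=\kappa$, condition (R1) gives $R^p(\sum_iv_i^{-\kappa})^{1-p}\le\gamma$. Hölder's inequality gives

$$g=\sum_{i\in S}(v_ix_i)^pv_i^{-p}\le R^p\Big(\sum_{i\in S}v_i^{-\kappa}\Big)^{1-p}.$$

Raise both inequalities to the power $\kappa+1=1/(1-p)$ and subtract. Together with the mean value theorem and (5), this yields

$$(n-s)\Big(\frac V{2a}\Big)^\kappa\le R^\kappa\sum_{i\notin S}v_i^{-\kappa}\le\gamma^{\kappa+1}-g^{\kappa+1}\le\frac{\gamma^\kappa V}{1-p}.$$

Set $\theta=2a\gamma/V$. The bounds above give $1\le\theta\le2a\gamma/\Delta$. Therefore

$$(1-p)(n-s)\le V\theta^\kappa=2a\gamma\,\theta^{\kappa-1}\le\gamma(2a\gamma/\Delta)^{\omega-1},$$

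which contradicts (4). ∎

We now choose signals for which one excluded component is large, although it would be cheap to keep.

**Theorem 1.** *Let $n$ be large enough that $s:=\lfloor((1-p)n/2)^{1/\omega}\rfloor\ge2$, and let $\gamma=s-1$. Let $y$ be any signal with*

$$1\le y_i\le1+\tfrac1s\ \ (i\le s),\qquad\tfrac14\le y_{s+1}\le\tfrac12,\qquad0\le y_i\le(ns)^{-1/2}\ \ (i>s+1).$$

*Then every iterate of every reweighted scheme satisfies*

$$\rho(x^k)\ge\frac{p^2s}{160}\ge c_p\,n^{\min\{1,(1-p)/p\}}.$$

*Proof.* Take $S=[s]$ and $a=1/2$. Then $\Delta\ge1$ and $(1-p)(n-s)\ge(1-p)n/2\ge s^\omega>\gamma^\omega$, so (4) holds. By Lemma 2, $x_{s+1}^k=0$, and hence $\|x^k-y\|_2^2\ge1/16$.

Define $z_i=(1-2/s)^{1/p}$ for $i\le s$, $z_{s+1}=y_{s+1}$, and $z_i=0$ otherwise. Then $\|z\|_p^p\le s-1$. Bernoulli's inequality gives $0\le y_i-z_i\le3/(ps)$ for $i\le s$. Thus $D^2\le9/(p^2s)+1/s\le10/(p^2s)$. ∎

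These signals fill a box with nonempty interior, so the bound does not depend on ties or on zero entries.

Nor is the origin special as a starting point. The contradiction in Lemma 2 uses $x_j^k=0$ only to conclude that component $j$ has the largest weight. Given any fixed $x^0$ chosen independently of $y$, place the entry $y_{s+1}$ at a smallest component of $x^0$. The bound then holds for all $k\ge1$.

## 3 Approximation analysis

In this section we show that Algorithm 1 matches Theorem 1. We assume that, for some $\delta_0\in(0,\delta]$,

$$\tau=\frac1{1-p},\qquad M\le p^\tau,\qquad\epsilon^0\ge\delta_0(\gamma/n)^{1/p},\qquad\epsilon^{k+1}\ge\delta_0\epsilon^k\ \text{ for all }k.\tag{6}$$

We first recall the descent argument of [1, 2]. Both surrogates are concave in $u$ and nondecreasing in $\epsilon$, so $x^k\in\Omega^k$ by induction. The projection inequality then gives

$$\|x^k-y\|_2^2-\|x^{k+1}-y\|_2^2\ge\|x^{k+1}-x^k\|_2^2.$$

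Thus $\rho(x^k)$ is nonincreasing and the steps tend to zero. It follows that the set $\mathcal U$ of iterations satisfying (3) is infinite and that $\epsilon^k\to0$.

Fix $k\in\mathcal U$ and write

$$x=x^{k+1},\qquad r=y-x,\qquad\epsilon=\epsilon^k,\qquad b=n\epsilon^p.$$

The weights are $w_i^k=pt_i^{p-1}$, where $t_i=\max\{x_i^k,\epsilon\}$ for the localized surrogate and $t_i=x_i^k+\epsilon$ for the global one. With $\mu=p\lambda$, Lemma 1(i) gives $r_i\le\mu t_i^{p-1}$, with equality when $x_i>0$. The next lemma extracts what we need from the test (3).

**Lemma 3.** *Under (6), the following statements hold.*

*(i) $\max\{\epsilon,x_i/2\}\le t_i\le y_i+\epsilon$ for every $i$.*

*(ii) $\gamma-4b\le\|x\|_p^p\le\gamma$.*

*Proof.* Conditions (3) and (6) give $\|x-x^k\|_2\le\epsilon$. We also have $\max\{x_i^k,\epsilon\}\le t_i\le x_i^k+\epsilon$ and $x_i^k\le y_i$. This proves (i) and shows that $|x_i-t_i|\le2\epsilon$.

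By Taylor's formula, for $u\ge0$,

$$T_1(u)-u^p=(u-1)^2\int_0^1p(1-p)(1-\theta)(1-\theta+\theta u)^{p-2}\,d\theta\le(1-p)(u-1)^2,$$

since the integral is largest at $u=0$. Scaling gives

$$T_{t_i}(x_i)-x_i^p\le(1-p)t_i^{p-2}(x_i-t_i)^2\le4(1-p)\epsilon^p.$$

The linearized surrogate at $x_i$ equals $T_{t_i}(x_i)$ in the localized case and $T_{t_i}(x_i)+pt_i^{p-1}\epsilon$ in the global case. In both cases it exceeds $x_i^p$ by at most $4\epsilon^p$. These linearized values sum to $\gamma$, which proves (ii). ∎

Let $z$ be an exact projection of $y$. Then $0\le z\le y$, since otherwise truncating $z$ would improve it. Put $d=y-z$, so that $\|d\|_2=D$. Define

$$\mathcal G=\{i:z_i>y_i/2\},\qquad E=\sum_{i\in\mathcal G}y_i^p-\gamma,\qquad U=\sum_{i\in\mathcal G}(y_i^p-x_i^p),\qquad Q=\sum_{i\notin\mathcal G}x_i^p.$$

Outside $\mathcal G$ we have $r_i\le y_i\le2d_i$. The quantity $E$ does not depend on $k$, which will let us pass information between successive values of $\epsilon$. Since $U=E+Q+(\gamma-\|x\|_p^p)$, Lemma 3 gives

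$$E\le U\le E+Q+4b.\tag{7}$$

The following lemma compares $U$ with the optimal error.

**Lemma 4.** *Let $\mathcal H=\{i:x_i>0,\ r_i\le2d_i\}$. Under (6), the following statements hold.*

*(i) $U\le8b+4\sum_{i\in\mathcal H}y_i^{p-1}d_i$.*

*(ii) $\mu U\le16D^2+12\mu b$.*

*Proof.* (i) Feasibility of $z$ gives $E\le\sum_{i\in\mathcal G}(y_i^p-z_i^p)$.

If $i\in\mathcal G\setminus\mathcal H$, then $r_i>2d_i$; when $x_i=0$, this follows from $r_i=y_i$. The function $u\mapsto y_i^p-(y_i-u)^p$ is convex, increasing, and zero at $0$. Hence $y_i^p-z_i^p\le(y_i^p-x_i^p)/2$.

If $i\in\mathcal G\cap\mathcal H$, then $y_i^p-z_i^p\le y_i^{p-1}d_i$ by (2). If $i\notin\mathcal G$ and $x_i>0$, then $i\in\mathcal H$ and $x_i^p\le y_i^p\le2y_i^{p-1}d_i$. Summing these estimates gives

$$E+Q\le\frac U2+2\sum_{i\in\mathcal H}y_i^{p-1}d_i,$$

and (i) follows from (7).

(ii) Let $i\in\mathcal H$. If $y_i<\epsilon$, then $y_i^{p-1}d_i\le\epsilon^p$. Otherwise $t_i\le2y_i$, so $\mu=r_it_i^{1-p}\le4d_iy_i^{1-p}$ and $\mu y_i^{p-1}d_i\le4d_i^2$. Multiply (i) by $\mu$ and insert these bounds. ∎

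We next bound the error at iterations where the smoothing term $\mu b$ is at most $D^2$.

**Lemma 5.** *Assume (6) and $\mu b\le D^2$. The following statements hold.*

*(i) If $E\le Kb$ with $K\ge1$, then $\|r\|_2^2\le C_p(Kn)^{1/\kappa}D^2$.*

*(ii) $\|r\|_2^2\le C_p\big(nD^2+\|y\|_\infty^{2-p}b\big)$.*

*Proof.* Lemma 4 gives $\mu U\le28D^2$. For $i\in\mathcal G$, inequality (2) and $r_i\le\min\{y_i,\mu t_i^{p-1}\}$ give

$$p\,r_i^2\le\min\big\{y_i^{2-p},\ \mu(y_i/t_i)^{1-p}\big\}\,(y_i^p-x_i^p).\tag{8}$$

Let $\mathcal J=\{i\in\mathcal G:x_i<y_i/2\}$. On $\mathcal G\setminus\mathcal J$ we have $y_i\le4t_i$, so

$$\sum_{i\notin\mathcal J}r_i^2\le4D^2+4\mu U/p\le C_pD^2.$$

It remains to bound $F=\sum_{i\in\mathcal J}r_i^2$ when $\mathcal J\ne\varnothing$. Choose $j\in\mathcal J$ with the largest $y_j$, and put $a=y_j$. From (8), (2) and $r_j>a/2$ we obtain

$$pF\le a^{2-p}U,\qquad pF\le28(a/\epsilon)^{1-p}D^2,\qquad pa^p\le2U,\qquad a^2\le4F.\tag{9}$$

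Moreover,

$$x_i>0\quad\Longrightarrow\quad y_i>a/2.\tag{10}$$

Indeed, if $x_i>0$ and $y_i\le a$, then Lemma 1(ii) gives $y_i\ge r_i\ge r_j>a/2$.

(i) If $i\notin\mathcal G$ and $x_i>0$, then $x_i^p\le y_i^{p-2}(2d_i)^2\le16a^{p-2}d_i^2$ by (10). Thus $Q\le16a^{p-2}D^2$. If $U\le2Q$, the first inequality in (9) gives $pF\le32D^2$.

Otherwise (7) gives $U\le2(E+4b)\le10Kn\epsilon^p$. The third inequality in (9) yields $(a/\epsilon)^p\le20Kn/p$. The second then yields $pF\le28(20Kn/p)^{1/\kappa}D^2$.

(ii) Lemma 4(i), (10) and the Cauchy–Schwarz inequality give $U\le8b+8a^{p-1}\sqrt nD$. By (9),

$$pF\le8\|y\|_\infty^{2-p}b+16\sqrt{nF}\,D\le8\|y\|_\infty^{2-p}b+\frac{pF}2+\frac{128\,nD^2}p.$$

Rearranging completes the proof. ∎

The upper bound follows by examining the first iteration to which Lemma 5 applies.

**Theorem 2.** *Run Algorithm 1 with either surrogate and with parameters satisfying (6). For every $\gamma>0$ and every $y\in\mathbb R^n_+\setminus\mathbb B$,*

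$$\lim_{k\to\infty}\rho(x^k)\le C_p\min\big\{n,\ \delta_0^{\,p-1}n^{(1-p)/p}\big\}.$$

*Consequently, for fixed $p$, the best worst-case ratio among all reweighted schemes is $\Theta(n^{\min\{1,(1-p)/p\}})$.*

*Proof.* For each $k\in\mathcal U$, some $x_i$ is positive by Lemma 1(i). Hence

$$\mu=r_it_i^{1-p}\le\|y\|_\infty(\|y\|_\infty+\epsilon^0)^{1-p}.$$

Since $b\to0$, the condition $\mu b\le D^2$ holds for all large $k\in\mathcal U$. Lemma 5(ii) gives the bound $C_pn$.

Now let $k$ be the first element of $\mathcal U$ with $\mu b\le D^2$. We claim that $E\le28\delta_0^{-p}b$.

If $k=\min\mathcal U$, then $\epsilon=\epsilon^0$, and the definition of $\mathcal G$ gives

$$E\le2^p\|z\|_p^p-\gamma\le\gamma\le\delta_0^{-p}b.$$

Otherwise, mark with primes the quantities at the preceding element of $\mathcal U$. There $D^2<\mu'b'$, so (7) and Lemma 4(ii) give $E\le U'\le28b'$. The perturbation is reduced exactly once between these two iterations, so $b'\le\delta_0^{-p}b$. This proves the claim.

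Lemma 5(i) now gives $\rho(x^{k+1})\le C_p\delta_0^{\,p-1}n^{1/\kappa}$, and $\rho$ does not increase afterwards. The last assertion follows by taking $\delta_0=\delta=1/2$ and using Theorem 1. ∎

**Remark 1.** For $p>1/2$, some restriction on the schedule is necessary. Take $n\ge4$, $y=(1,\dots,1,1/2)$, $\gamma=n-2$, and any admissible $\epsilon^0\le(p/n)^{1/(1-p)}$. Suppose that the last component first becomes positive at $x=x^{k+1}$, and define $\mu,t,r,\epsilon$ as above. Then $\mu\epsilon^{p-1}<1/2$, so the first $n-1$ components, which are equal, exceed $1/2$.

Feasibility gives $r_1\ge1/n$. The linearized constraint gives $pt_1^{p-1}x_1\le1$, so $t_1^{1-p}\ge p/2$. Thus $\mu\ge p/(2n)$ and $\mu\epsilon^{p-1}\ge1/2$, a contradiction. As in Theorem 1, it follows that $\rho(x^k)\ge p^2(n-1)/160$ for all $k$. So for $p>1/2$ a poor schedule worsens the exponent.

## 4 Consequences for sparse recovery

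Let $\hat x\ne0$ be $s$-sparse, let $A\in\mathbb R^{m\times n}$, and set $\gamma=\|\hat x\|_p^p$. With noiseless measurements $A\hat x$, one step of PGD is

$$x^+=\Pi\big(x+\eta A^{\mathsf T}A(\hat x-x)\big).\tag{11}$$

Suppose first that $\Pi$ is an exact projection. By [3, Theorem 2.1], unit-step PGD from the origin converges linearly to $\hat x$ whenever $\big|\|Az\|_2^2-\|z\|_2^2\big|\le c_p\|z\|_2^2$ for all $3s$-sparse $z$. Normalized Gaussian matrices satisfy this with high probability for $s$ up to the order $m/\log(en/m)$ [14, Chapter 9].

We call $\Pi$ a *reweighted projector* if it acts as follows. It fixes every $y$ with $\|y\|_p^p\le\gamma$. For any other $y$, it runs a reweighted scheme on $|y|\in\mathbb R^n_+$, selects a cluster point $\bar x$ with $\|\bar x\|_p^p=\gamma$, and restores the signs of $y$. By Lemma 3(ii), Algorithm 1 under (6) defines such a map.

### 4.1 A sufficient condition

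Although their Euclidean error can be large, reweighted projectors are stable in a weaker sense.

**Lemma 6.** *For every reweighted projector and every $y\in\mathbb R^n$,*

$$\|\Pi(y)-\hat x\|_1\le\frac{4s}p\,\|y-\hat x\|_\infty.$$

*Proof.* Put $x=\Pi(y)$, $\sigma=\|y-\hat x\|_\infty$, $r=|y|-|x|$ and $S=\operatorname{supp}\hat x$. Let $\mathcal L=\{i:|y_i|>\sigma/p\}$, which is contained in $S$. We claim that

$$\sum_{i\in\mathcal L}(r_i-\sigma/p)\le0.\tag{12}$$

This is trivial if $x=y$. If $x_l\ne0$ for some $l\notin\mathcal L$, then Lemma 1(ii) gives $r_i\le r_l\le\sigma/p$ on $\mathcal L$. In the remaining case,

$$\sum_{i\in\mathcal L}|x_i|^p=\gamma\ge\sum_{i\in\mathcal L}(|y_i|-\sigma)^p,$$

so (2) gives $\sum_{i\in\mathcal L}|y_i|^{p-1}(r_i-\sigma/p)\le0$.

If $i\in\mathcal L$ and $r_i\le\sigma/p$, then $x_i\ne0$. By Lemma 1(ii), $r_l\le\sigma/p$ whenever $|y_l|\ge|y_i|$. Thus every positive term of the last sum has a larger factor $|y_i|^{p-1}$ than every nonpositive term. Replacing all factors by one positive number separating the two groups does not increase the sum. This proves (12).

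Let $h=x-\hat x$. By (12) and $r_i\le\sigma/p$ outside $\mathcal L$, we have $\|h_S\|_1\le s\sigma+s\sigma/p\le2s\sigma/p$. Feasibility gives the usual cone inequality (see [3, Lemma 2.5]):

$$\|h_{S^c}\|_p^p\le\|h_S\|_p^p\le s(2\sigma/p)^p.$$

Since $\|h_{S^c}\|_\infty\le\sigma$, we get $\|h_{S^c}\|_1\le\sigma^{1-p}s(2\sigma/p)^p\le2s\sigma/p$. ∎

Put $H=A^{\mathsf T}A-I$ and $\nu(A)=\max_{i,j}|H_{ij}|$. For $\eta=1$, the argument of $\Pi$ in (11) is $\hat x+H(\hat x-x)$. Lemma 6 therefore gives

$$\|x^+-\hat x\|_1\le\frac{4s\,\nu(A)}p\,\|x-\hat x\|_1.\tag{13}$$

### 4.2 Examples for every restricted isometry

The next theorem rules out a global convergence guarantee beyond sparsity of order $\sqrt m$. For $p\le2/3$, its width condition is simply $n\ge C_pm$.

**Theorem 3.** *There is a constant $C_p$ with the following property. Let $s\ge C_p\sqrt m$ and $n\ge C_pm^\beta$. Suppose that*

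$$\tfrac12\|z\|_2^2\le\|Az\|_2^2\le2\|z\|_2^2\qquad\text{for all $s$-sparse }z.\tag{14}$$

*Then there are an $s$-sparse $\hat x\ne0$ and a point $\bar x$ with $\|\bar x-\hat x\|_\infty\ge\|\hat x\|_\infty/C_p$, such that $\bar x$ is a fixed point of (11) for every reweighted projector and every $\eta\in(0,2]$.*

*Proof.* Put $G=A^{\mathsf T}A$ and $L=8p^{-1/p}$.

*Selecting columns.* Since $\|G\|_F^2\ge(\operatorname{tr}G)^2/m\ge n^2/(4m)$, some $j$ satisfies $\sum_iG_{ij}^2\ge n/(4m)$. All entries of $G$ have magnitude at most $2$. For $t\in\{1,\frac12,\frac14,\dots\}$, let

$$J_t=\{i\ne j:t<|G_{ij}|\le2t\}.$$

The classes with $t<1/(8\sqrt m)$ contribute at most $n/(16m)$ to $\sum_iG_{ij}^2$. If all other classes had $|J_t|<16L/t$, they would contribute at most $128L$. The diagonal entry contributes at most $4$. For large $C_p$ these contributions total less than $n/(4m)$, a contradiction.

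Hence there are $t\ge1/(8\sqrt m)$ and $J\subseteq J_t$ with

$$|J|=\lceil16L/t\rceil\le128L\sqrt m+1\le s-1.$$

*Constructing a direction.* Let $u$ minimize $\|A_j-Au\|_2$ over vectors supported on $J$ with $\|u\|_1\le L$. Put $c=A^{\mathsf T}(A_j-Au)$ and $\mu=\|c_J\|_\infty$. Comparison with $u=0$ gives $\|c\|_\infty\le2$. First-order optimality gives $\langle c,u\rangle=L\mu$. Therefore

$$\|Au\|_2^2=\langle A^{\mathsf T}A_j,u\rangle-L\mu\le2tL,\qquad\|A_J^{\mathsf T}Au\|_2^2\le4tL\le t^2|J|/4.$$

Since $\|A_J^{\mathsf T}A_j\|_2\ge t\sqrt{|J|}$, we obtain $\|c_J\|_2\ge t\sqrt{|J|}/2$. Thus $\mu\ge t/2\ge1/(16\sqrt m)$. The equality $\langle c,u\rangle=L\mu$ now forces $\|u\|_1=L$ and $c_i=\mu\operatorname{sign}(u_i)$ on $S:=\operatorname{supp}u$.

*Constructing the signal.* For $0\le\alpha\le1/L$, let

$$\psi(\alpha)=\sum_{i\in S}(1-\alpha|u_i|)^p+\alpha^p-|S|.$$

By (2), $\alpha^p-\alpha L\le\psi(\alpha)\le\alpha^p-p\alpha L$. Hence $\psi>0$ on $(0,L^{-1/(1-p)})$ and $\psi(1/L)<0$. Choose a zero $\alpha\in[L^{-1/(1-p)},1/L)$, and define

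$$\bar x=\operatorname{sign}(u),\qquad\hat x=\bar x+\alpha(\mathbf e_j-u).$$

Then $\hat x$ is $s$-sparse, $\gamma=|S|$, $\|\hat x\|_\infty\le1$ and $\hat x_j-\bar x_j=\alpha$.

*Verifying the fixed point.* At $\bar x$, the argument of $\Pi$ is $y=\bar x+\eta\alpha c$. Its entries have magnitude $1+\eta\alpha\mu$ on $S$ and at most $a:=2\eta\alpha\le1/2$ elsewhere. Since $\eta\alpha\mu\le1/2$, inequality (2) gives $\Delta\ge p\eta\alpha\mu|S|/2$. Consequently

$$2a\gamma/\Delta\le8/(p\mu)\le128\sqrt m/p.$$

The right side of (4) is thus $O(m^{\omega/2})$. Since $\omega/2\le\beta$, condition (4) holds for large $C_p$.

By Lemma 2, $\Pi(y)$ vanishes outside $S$. By Lemma 1(ii), its entries on $S$ have equal magnitudes. These magnitudes are $1$, because $\|\Pi(y)\|_p^p=|S|$. Hence $\Pi(y)=\bar x$. ∎

The order $\sqrt m$ is optimal when $n$ is polynomial in $m$. For a prime $P$ and an integer $0<d<P$, DeVore [15] constructed $P^2\times P^{d+1}$ matrices with $\nu(A)\le d/P$. For $s\le pP/(8d)$ they satisfy (14), and (13) halves the error at every step.

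### 4.3 Examples for Gaussian matrices

Theorem 3 does not assert that the spurious point is reached from the origin. For Gaussian matrices, we now show that the run from the origin can itself be trapped.

**Theorem 4.** *Fix $p$, and let $A$ have independent $N(0,1/m)$ entries. Let $n\to\infty$ with $m/\log n\to\infty$ and $n\ge2m^\beta$. With probability tending to one, the following statements hold for iteration (11), started at the origin with $\eta=1$, and for every reweighted projector.*

*(i) The iterates converge to $\hat x$ whenever $\hat x$ has at most $c_p\sqrt{m/\log n}$ nonzero entries.*

*(ii) There is an $\hat x$ with at most $C_p\sqrt{m/\log n}$ nonzero entries, all of magnitude in $[1/4,16]$, such that one of these components is zero in every iterate.*

*Proof.* Put $\nu_0=\sqrt{(\log n)/m}$, which tends to zero. The finitely many probabilistic estimates below hold with probability tending to one. Bernstein's inequality and a union bound give $\nu(A)=O(\nu_0)$, so (i) follows from (13).

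*Constructing the signal.* Condition on $A_n$. For $i<n$, write $A_i=\xi_iA_n/\|A_n\|_2+B_i$ with $B_i\perp A_n$. The variables $\xi_i\sim N(0,1/m)$ and the Gaussian vectors $B_i$ are mutually independent. The event $\nu_0/2\le|\xi_i|\le\nu_0$ has probability $n^{-1/8+o(1)}$, so at least $n^{3/4}$ indices satisfy it.

Let $N=\lceil24/(p\nu_0)\rceil=O(\sqrt n)$. Among these indices, using only $\xi$, choose disjoint sets $S_1$ and $S_2$ of sizes $4N$ and $N$. Put $S=S_1\cup S_2$ and $\theta=\|\xi_{S_1}\|_1/\|\xi_{S_2}\|_1\in[2,8]$. Define

$$\hat x_i=2\operatorname{sign}(\xi_i)\ \text{ on }S_1,\qquad\hat x_i=-2\theta\operatorname{sign}(\xi_i)\ \text{ on }S_2,\qquad\hat x_n=\tfrac14,$$

and set the other entries to zero. For $i\in S$ let $g_i=p\operatorname{sign}(\hat x_i)|\hat x_i|^{p-1}$. Then

$$\langle\xi_S,\hat x_S\rangle=0,\qquad\langle g,\xi_S\rangle=p2^{p-1}(1-\theta^{p-2})\|\xi_{S_1}\|_1\in[12,\ 96+o(1)].\tag{15}$$

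*Estimating the gradient step.* Let $\mathcal X$ be the set of vectors $x$ supported on $S$ with $\|(\hat x-x)_S\|_2\le426/p$. We claim that, uniformly over $x\in\mathcal X\cup\{0\}$, the vector $\zeta=H(\hat x-x)$ satisfies

$$\|\zeta\|_\infty=o(1),\qquad\|\zeta_S\|_2=o(1),\qquad\langle g,\zeta_S\rangle=\tfrac14\langle g,\xi_S\rangle+o(1).\tag{16}$$

Write $\hat x-x=\frac14\mathbf e_n+h$, with $h$ supported on $S$. The vector $\frac14H\mathbf e_n$ satisfies (16), because $\nu(A)=o(1)$, $H_{Sn}=\|A_n\|_2\,\xi_S$, $\|A_n\|_2=1+o(1)$ and $\|\xi_S\|_2=O(\sqrt{\nu_0})$. It remains to show that $Hh$ contributes $o(1)$ to all three quantities.

We have $H_{SS}=W+\xi_S\xi_S^{\mathsf T}$, where $W=B_S^{\mathsf T}B_S-I$. The standard bound on Gaussian singular values [14, Chapter 9] gives $\|W\|=O(\sqrt{N/m})$. Hence

$$\sqrt N\,\|W\|=O\big((\log n)^{-1/2}\big),\qquad\sqrt N\,\|\xi_S\|_2^2=O(\sqrt{\nu_0}).$$

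If $x\in\mathcal X$, then $\|h\|_2=O(1)$. Thus $\|Hh\|_\infty=O(\nu_0\sqrt N)=o(1)$ and $\|(Hh)_S\|_2=o(N^{-1/2})$. This suffices, since $\|g\|_2=O(\sqrt N)$.

If $x=0$, then $h_S=\hat x_S$. By (15), $(Hh)_n=0$ and $(Hh)_S=W\hat x_S$, which has norm $O(\sqrt N\|W\|)=o(1)$. Given $\xi$, the variable $\langle g,W\hat x_S\rangle$ has mean $O(N/m)$ and variance $O(N^2/m)=O(1/\log n)$. It is therefore $o(1)$ by Chebyshev's inequality. Each remaining entry of $Hh$ equals $\langle B_i,B_S\hat x_S\rangle$, which given $B_S$ is a centered Gaussian with variance $O(N/m)$. The largest of their magnitudes is $O(\nu_0\sqrt N)=o(1)$. This proves (16).

*Trapping the iterates.* Let $x\in\mathcal X\cup\{0\}$. The argument of $\Pi$ is $y=\hat x+\zeta$. For large $n$, we have $1\le|y_i|\le17$ on $S$ and $|y_i|\le1/2$ elsewhere. Taylor's formula, (15) and (16) give

$$\Delta=\sum_{i\in S}|y_i|^p-\gamma=\langle g,\zeta_S\rangle-4^{-p}+O(\|\zeta_S\|_2^2)\in[1,25].$$

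Also $\gamma^\omega=O\big((m/\log n)^{\omega/2}\big)=o(n)$. Lemma 2 with $a=1/2$ shows that $x^+$ is supported on $S$.

Since $\|x^+\|_p^p=\gamma$, inequality (2) gives $\|(y-x^+)_S\|_1\le17\Delta/p\le425/p$. Together with $\|\zeta_S\|_2=o(1)$, this shows that $x^+\in\mathcal X$. By induction, the $n$th component of every iterate is zero. ∎

**Remark 2.** One may discard the zero entries of $y$ before running the scheme, as in [1]. In both constructions, the entries of $y$ outside $S$ are those of $A^{\mathsf T}v$ for some $v\ne0$. If every $m$ columns of $A$ are independent, fewer than $m$ of them vanish, and the proofs still apply. This condition holds almost surely for Gaussian matrices.

## 5 Summary

For fixed $p$, the best worst-case approximation ratio of a reweighted scheme started at the origin is $\Theta(n^{\min\{1,(1-p)/p\}})$. The lower bound uses only that the weighted balls are inscribed and that zero components receive the largest weight. Under the parameter choice (6), both the localized and the global surrogate attain this order. In the regimes of Theorems 3 and 4, the same obstruction makes the number of measurements needed by PGD for uniform recovery quadratic in the sparsity.

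These are worst-case statements about solution quality, and they are consistent with the running-time gains reported in [1]. They do not cover signal-dependent warm starts, or weights that distinguish between zero components. Any improvement of the exponent must use one of these devices or otherwise leave the class of Definition 1.
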